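# How Many Extra Groups Does Rounding Cost? Boolean Relaxation with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean relaxation of a sparse group model returns a fractional selection of at most $k$ features in at most $h$ groups. We ask how many extra groups are needed to round it to a random support that never exceeds $k$ features and contains each feature with probability equal to its fractional value. For every family of groups, we show that a caching problem determines the answer up to polylogarithmic factors. A class of overlap graphs admits a bounded number of extra groups if and only if it has bounded pathwidth. We also characterize exactly when $o(h)$ extra groups suffice. In the worst case, the cost is one group for disjoint groups, $\Theta(\log h)$ for tree-like overlaps and $\Theta(\sqrt h)$ for image blocks. It is already $\Theta(h)$ when every group has three features and every feature lies in two groups.

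## 1 Introduction

Prior knowledge about features often comes as a family of groups, such as gene pathways or image patches. In an *intersection-closed* model, a feature may be used only if all groups containing it are selected (Jenatton et al., 2011). Wang et al. (2023) learn such models under two budgets, $k$ features and $h$ groups, by extending the Boolean relaxation of Pilanci et al. (2015).

When the relaxed solution is fractional, they sample groups independently and then sample features inside the chosen groups. For disjoint groups, this reproduces the fractional solution in expectation. If the groups are small and the budgets large, it also stays within a factor $1+\varepsilon$ of both budgets with high probability. They remark that the scheme extends to overlapping groups, and their drug-response study uses overlapping pathways, but they state no guarantee for that case.

Overlap puts these two properties in conflict. Suppose all fractional values equal $1/2$. Independent sampling controls the number of groups, but a feature lying in two groups is available only with probability $1/4$. One common coin gives the right probabilities, but it selects everything half of the time. We study the smallest number $\Delta(h)$ of extra groups that resolves this conflict. We make three **contributions**.

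1) We give a rounding scheme for arbitrary groups that preserves all feature marginals and always respects the feature budget. If the features can be processed with a cache of $W$ groups and relative reloading overhead $\pi(W)$, then $\Delta(h)\le 6W+3h\pi(W)$.

2) We prove converses that apply to every rounding scheme. The bound above, optimized over $W$, is tight up to polylogarithmic factors for each individual family. The excess is $o(h)$ on a class of families exactly when $\pi(W)\to0$ uniformly. It is bounded on a class of overlap graphs exactly when the pathwidth is bounded.

3) We determine the excess up to constant factors for common group structures, including contiguous, hierarchical and block patterns.

### 1.1 Related Works

For a single feature budget, Pilanci et al. (2015) analyze independent rounding, and Yi & Li (2026) find relaxed optima with at most $k+\operatorname{rank}(X)-1$ nonzero coefficients. If groups are penalized instead of constrained, the underlying polytope is integral for all overlaps (Bach, 2010; El Halabi & Cevher, 2015). The losses we study therefore come from the budgets. Baldassarre et al. (2013) treat exact projection for union-closed models.

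When every feature lies in two groups, linear optimization over our supports contains the densest subgraph problem. Roundings that respect marginals up to large factors are used in that area (Chlamtáč et al., 2012), and the last row of Table 1 is the familiar worst-case gap of this type. We know of no earlier characterization of the loss for a given overlap pattern. The closest in spirit is that of Bousquet et al. (2015), who characterize multiplicative gaps of coalition games by a parameter close to treewidth.

Our upper bound follows the outline developed for budgeted matchings by Grandoni & Zenklusen (2010) and Grandoni et al. (2014). They reduce to a few integral points and merge them by a topological argument, in the second paper the theorem of Stromquist & Woodall (1985). Cutting a matching costs one edge. Here the cost of a cut depends on how the features are laid out, and we identify that cost and prove it unavoidable.

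Our schedules are a form of the cache model of Hong & Kung (1981). The converses use the sampling idea of Kleinberg & Tardos (2002), the random partitions of Calinescu et al. (2005), and a theorem of Groenland et al. (2021). The poor isoperimetry of binary trees and its link to pathwidth appear in Bharadwaj & Chandran (2007).

## 2 Rounding the Boolean Relaxation

Section 2.1 defines the excess and relates it to regression. Section 2.2 gives the rounding theorem, and Section 2.3 gives the converses. All proofs are in the supplementary materials.

### 2.1 The Excess of a Group System

A *group system* is a family $g_1,\dots,g_b$ of nonempty sets covering the features $[d]$. Let $\mathcal G=\max_j|g_j|$. For $T\subseteq[d]$, write $N(T)=\{j:g_j\cap T\ne\emptyset\}$ and $b_T=|N(T)|$. After eliminating the group variables, the integral and relaxed feasible sets of Wang et al. (2023) are

$$\Gamma_{k,h}=\{S\subseteq[d]:|S|\le k,\ b_S\le h\},$$

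$$\Omega_{k,h}=\Big\{u\in[0,1]^d:\sum_iu_i\le k,\ \sum_j\max_{i\in g_j}u_i\le h\Big\}.$$

Budgets are positive integers throughout.

**Definition 2.1.** A *rounding* of $u$ is a random set $S$ with $\Pr[i\in S]=u_i$ for all $i$. The *excess* $\Delta(h)$ is the least integer $\Delta\ge0$ such that, for all $k$ and all $h'\le h$, every $u\in\Omega_{k,h'}$ has a rounding that always lies in $\Gamma_{k,h'+\Delta}$.

Identifying sets with their indicator vectors, we have

$$\operatorname{conv}\Gamma_{k,h}\subseteq\Omega_{k,h}\subseteq\operatorname{conv}\Gamma_{k,h+\Delta(h)}.$$

**The special case of least squares.** The excess can also be read off from objective values. For a design $X$, response $y$ and ridge parameter $\rho>0$, let

$$G(u)=y^\top\big(I+\rho^{-1}X\operatorname{diag}(u)X^\top\big)^{-1}y.$$

Let $L^*(k,h)$ and $L_{\rm BR}(k,h)$ be its minima over $\Gamma_{k,h}$ and $\Omega_{k,h}$.

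**Proposition 2.2.** *Let $\Lambda=\rho^{-1}\max_{|S|\le k}\|X_S\|_{\rm op}^2$. For all $X$, $y$ and $h'\le h$,*

$$L^*(k,h'+\Delta(h))\le\Big(1+\frac{\Lambda^2}{4(1+\Lambda)}\Big)L_{\rm BR}(k,h').$$

*Conversely, let $0\le\Delta'<\Delta(h)$ and $X=I$. There are $y\neq0$, $k$, $h'\le h$ and $\eta>0$ such that, for all large $\rho$,*

$$L^*(k,h'+\Delta')\ge(1+\eta/\rho)L_{\rm BR}(k,h').$$

Thus $\Delta(h)$ is exactly the number of extra groups needed to reduce the relaxation gap from order $\rho^{-1}$ to order $\rho^{-2}$. The first bound is an application of the classical Kantorovich inequality. It is informative when $\rho$ is at least comparable to the largest sparse eigenvalue.

### 2.2 Schedules and Randomized Rounding

Imagine processing features one at a time, where a feature can be processed only while all its groups are in a cache. A *$W$-schedule* of $T$ is an ordering $i_1,i_2,\dots$ of $T$ with sets $Q_t$ satisfying

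$$N(\{i_t\})\subseteq Q_t\subseteq N(T),\qquad |Q_t|\le W.$$

Group $j$ is *loaded* at step $t$ if $j\in Q_t\setminus Q_{t-1}$, where $Q_0=\emptyset$. Every group of $N(T)$ must be loaded at least once.

The *overhead* $\pi(W)$ is the least number such that every nonempty $T$ has a $W$-schedule with at most $(1+\pi(W))b_T$ loads. It is nonincreasing in $W$, and it is infinite if some feature lies in more than $W$ groups.

The *overlap graph* $\mathcal H_T$ has vertex set $N(T)$, with two groups adjacent if they share a feature of $T$. Put $\mathcal H=\mathcal H_{[d]}$ and let $p$ be its pathwidth plus one. Then $\pi(p)=0$. Indeed, the groups of any feature form a clique, so they lie in one bag of a path decomposition. We order the features by bag and use the bags, restricted to $N(T)$, as caches.

**Theorem 2.3** (Rounding). *For every group system and all $h$ and $W$,*

$$\Delta(h)\le 6W+3h\,\pi(W).$$

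*If $\pi(W)=0$, then $\Delta(h)\le4W$. In particular, $\Delta(h)\le4p$ for all $h$.*

The rounding can be sampled in polynomial time whenever the schedules can be computed in polynomial time.

If neither budget may be exceeded and $\Delta(h)<h$, we round $(1-\Delta(h)/h)u$ instead. This point lies in $\Omega_{k,h-\Delta(h)}$. The result lies in $\Gamma_{k,h}$, and each marginal loses only the fraction $\Delta(h)/h$.

### 2.3 Theoretical Conditions for Small Excess

Let $\omega(h)=\min_W\{W+h\pi(W)\}$. Below, $c>0$ denotes an absolute constant.

**Theorem 2.4** (Every system). *For every group system and $1\le h\le b$,*

$$\frac{c\,\omega(h)}{\log^2(2b)\,\log(2\mathcal G)}\le\Delta(h)+1\le7\,\omega(h).$$

The next two theorems give exact dichotomies. The first identifies when a guarantee of the form $(1+\varepsilon)h$ survives overlap.

**Theorem 2.5** (Sublinear excess). *For every class of group systems, $\sup\Delta(h)=o(h)$ as $h\to\infty$ if and only if $\sup\pi(W)\to0$ as $W\to\infty$. Both suprema are over the class.*

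A *padding* of a system is obtained by adding features that each belong to a single group. Padding does not change the overlap graph. Let $\Delta^*$ be the largest value of $\Delta(b)$ over all paddings.

**Theorem 2.6** (Bounded excess). *For every group system,*

$$c\max\Big\{\sqrt{\frac{p}{\log(2p)}},\ \frac{p}{\operatorname{tw}(\mathcal H)+1}\Big\}\le\Delta^*+1\le4p+1,$$

*where $\operatorname{tw}$ denotes treewidth. Hence the systems with overlap graphs in a given class have uniformly bounded excess if and only if that class has bounded pathwidth.*

In particular, bounded treewidth does not suffice.

The proof uses both budgets. A subdivided binary tree can have large pathwidth while all its induced subgraphs have small boundaries at every size (Bharadwaj & Chandran, 2007). Padding its leaves lets the feature budget control how many *leaves* are selected, and selecting one third of them forces many cuts.

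## 3 Theoretical Guarantees on Common Group Structures

**Theorem 3.1.** *Let $r$ be the largest number of groups containing one feature.*

1. *If the groups are disjoint, then $\Delta(h)\le1$, and equality can hold.*
2. *If the groups are intervals of $[d]$, or if any two are nested or disjoint, then $r-1\le\Delta(h)\le4r$.*

For disjoint groups, this replaces the probabilistic budgets $((1+\varepsilon)k,(1+\varepsilon)h)$ of Wang et al. (2023) by $(k,h+1)$ with certainty, for all group sizes.

**Theorem 3.2.** *As $h\to\infty$, the largest excess over each class in Table 1 has the stated order.*

**Table 1:** Extra groups needed for rounding. Constants may depend on $s$ and $r$.

| Class of group systems | Excess |
|---|---|
| The overlap graph is a forest | $\Theta(\log h)$ |
| The overlap graph is planar | $\Theta(\sqrt h)$ |
| The groups are all $s\times s$ windows of an image, $s\ge2$ fixed | $\Theta(\sqrt h)$ |
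| Groups have at most 3 features, and features lie in at most 2 groups | $\Theta(h)$ |
| There are $b\ge2h$ groups, and features lie in at most $r$ groups, $r\ge2$ fixed | $\Theta(h^{1/r}b^{1-1/r})$ |

The obstruction in the fourth row persists if the feature budget is dropped and occasional failure is allowed. For a small absolute $\varepsilon>0$ and all large $h$, some point of the relaxation has no rounding that uses at most $(1+\varepsilon)h$ groups with probability $1-\varepsilon$. So the guarantee for disjoint groups does not extend to general overlaps.

## 4 Conclusion

The cost of rounding the Boolean relaxation is governed by how well the groups can be cached. It is bounded for overlaps of bounded pathwidth, sublinear when the reloading overhead vanishes, and linear already for expanders. We do not know the best logarithmic factors in Theorem 2.4, or whether the square root in Theorem 2.6 can be replaced by $p/\operatorname{polylog}(p)$.

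## References

- F. Bach. Structured sparsity-inducing norms through submodular functions. NeurIPS, 2010.
- L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis, S. Satpathi. Group-sparse model selection: hardness and relaxations. arXiv:1303.3207, 2013.
- B. V. S. Bharadwaj, L. S. Chandran. Bounds on isoperimetric values of trees. arXiv:math/0701587, 2007.
- B. Bollobás. The isoperimetric number of random regular graphs. European J. Combin., 1988.
- N. Bousquet, Z. Li, A. Vetta. Coalition games on interaction graphs: a horticultural perspective. arXiv:1502.07713, 2015.
- G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SIAM J. Comput., 2005.
- R. Carr, S. Vempala. Randomized metarounding. Random Structures Algorithms, 2002.
- E. Chlamtáč, M. Dinitz, R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. FOCS, 2012.
- M. El Halabi, V. Cevher. A totally unimodular view of structured sparsity. AISTATS, 2015.
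- J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
- F. Grandoni, R. Ravi, M. Singh, R. Zenklusen. New approaches to multi-objective optimization. Math. Program., 2014.
- F. Grandoni, R. Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.
- C. Groenland, G. Joret, W. Nadara, B. Walczak. Approximating pathwidth for graphs of small treewidth. SODA, 2021; corrected version arXiv:2008.00779.
- J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC, 1981.
- R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. JMLR, 2011.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.
- R. Lavi, C. Swamy. Truthful and near-optimal mechanism design via linear programming. J. ACM, 2011.
- R. Lipton, R. Tarjan. A separator theorem for planar graphs. SIAM J. Appl. Math., 1979.
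- G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. J. ACM, 1997.
- M. Pilanci, M. Wainwright, L. El Ghaoui. Sparse learning via Boolean relaxations. Math. Program., 2015.
- W. Stromquist, D. Woodall. Sets on which several measures agree. J. Math. Anal. Appl., 1985.
- Y. Wang, Y. Zhou, X. Huang, K. Huang, J. Zhang, J. Ma. Learning sparse group models through Boolean relaxation. ICLR, 2023.
- S. Yi, Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

# Supplementary Materials

## A Proof of Proposition 2.2

Write $a(S)=\sum_{i\in S}a_i$.

**Lemma A.1.** *A vector $u\in[0,1]^d$ has a rounding in $\Gamma_{k,h}$ if and only if, for every $a\in\mathbb R_+^d$, some $S\in\Gamma_{k,h}$ satisfies $a(S)\ge a^\top u$.*

*Proof.* Necessity follows by taking expectations. If $u\notin\operatorname{conv}\Gamma_{k,h}$, some $a\in\mathbb R^d$ satisfies $a^\top u>\max_Sa(S)$. Replace its negative entries by zero. The left side does not decrease. The right side is unchanged, because $\Gamma_{k,h}$ is closed under taking subsets. ∎

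*Proof of Proposition 2.2.* Let $S\in\Gamma_{k,h'+\Delta(h)}$ be a rounding of a relaxed optimum $\bar u$. The matrix $M_S=X_SX_S^\top/\rho$ has spectrum in $[0,\Lambda]$, and its mean is $\bar M=X\operatorname{diag}(\bar u)X^\top/\rho$. For $t\in[0,\Lambda]$,

$$\frac1{1+t}\le1-\frac t{1+\Lambda}\le\Big(1+\frac{\Lambda^2}{4(1+\Lambda)}\Big)\frac1{1+t}.$$

Apply the first inequality to $M_S$, take expectations, and apply the second to $\bar M$. This bounds $\mathbb E\,G(1_S)$ by the claimed multiple of $G(\bar u)$.

For the converse, Lemma A.1 gives $k$, $h'\le h$, $u\in\Omega_{k,h'}$, $a\ge0$ and $\eta_0>0$ such that $a(S)\le a^\top u-\eta_0$ on $\Gamma_{k,h'+\Delta'}$. Take $y_i=\sqrt{a_i}$, so that $G(v)=\sum_ia_i/(1+v_i/\rho)$. Since $1-t\le(1+t)^{-1}\le1-t+t^2$ for $t\ge0$,

$$L^*(k,h'+\Delta')-L_{\rm BR}(k,h')\ge\eta_0/\rho-\|y\|^2/\rho^2.$$

The claim follows because $L_{\rm BR}\le\|y\|^2$. ∎

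## B Proof of Theorem 2.3

Fix $W$ with $\pi=\pi(W)<\infty$. We use the following case of the theorem of Stromquist & Woodall (1985).

**Theorem B.1.** *Given three finite nonatomic measures on a circle and $\alpha\in[0,1]$, some union of at most two disjoint arcs carries exactly the fraction $\alpha$ of each measure.*

**Lemma B.2.** *Let $x\in[0,1]^d$ have support $T$. Let $a\in\mathbb R_+^d$, $\alpha\in[0,1]$ and $J\subseteq[b]$. There is a vector $0\le x'\le x$ with $\sum_ix_i'=\alpha\sum_ix_i$, $a^\top x'=\alpha a^\top x$, and*

$$|N(\operatorname{supp}x')\setminus J|\le\alpha\big(|N(T)\setminus J|+\pi b_T\big)+2W.$$

*Proof.* Assume $T\ne\emptyset$ and take a $W$-schedule with at most $(1+\pi)b_T$ loads. Lay out unit cells around a circle. For each step $t$ in order, place one *load cell* for every group outside $J$ loaded at step $t$, followed by a *feature cell* for $i_t$. Every group in $N(T)\cap J$ is loaded at least once, so there are at most $|N(T)\setminus J|+\pi b_T$ load cells.

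Define three measures. The first two have densities $x_i$ and $a_ix_i$ on the cell of feature $i$. The third is length on the load cells. Take the arcs from Theorem B.1, and let $x_i'$ be $x_i$ times the length of the cell of $i$ that they cover. The two equalities follow.

Consider one arc, traversed in the direction of the layout. Suppose the first feature cell it meets in positive length belongs to step $t_0$. Suppose it also meets the cell of $i_t$, and let $j\in N(\{i_t\})\setminus(J\cup Q_{t_0})$. Let $s\le t$ be the last step up to $t$ at which $j$ is loaded.

Then $j$ belongs to $Q_s,\dots,Q_t$, so $t_0\notin[s,t]$. In going from step $t_0$ to step $t$, the arc therefore covers the whole load cell of $j$ at step $s$. This also holds if the arc wraps around the circle.

Thus, apart from at most $W$ groups per arc, every group being counted has a fully covered load cell. The covered length of the load cells is $\alpha$ times their number, which gives the bound. ∎

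*Proof of Theorem 2.3.* Fix $u\in\Omega_{k,h'}$ with $h'\le h$, and fix $a\ge0$. We construct $x\in[0,1]^d$ with $\sum_i x_i\le k$ and $a^\top x\ge a^\top u$ whose support meets few groups. The $k$ features of that support with the largest $a_i$, or all of them if there are fewer, then have total weight at least $a^\top x$. Lemma A.1 completes the proof.

**Reduction to three sets.** Write $u=\sum_l\theta_l1_{T_l}$ as a convex combination of its nested level sets, allowing the empty set. For every convex combination of this chain, the two budgets read

$$\sum_l\theta_l|T_l|\le k,\qquad\sum_l\theta_lb_{T_l}\le h'.$$

Maximize $\sum_l\theta_la(T_l)$ over probability vectors satisfying these constraints. A basic optimum has at most three nonzero entries. We may therefore assume

$$u=1_{U_0}+\alpha1_{U_1}+\beta1_{U_2},\qquad0<\beta\le\alpha\le1,$$

with $U_0,U_1,U_2$ disjoint and possibly empty. With $N_l=N(U_0\cup\dots\cup U_l)$,

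$$|N_0|+\alpha|N_1\setminus N_0|+\beta|N_2\setminus N_1|\le h'.\tag{1}$$

In particular, $\alpha|N_1|\le h'$ and $\beta|N_2|\le h'$.

**Case $\pi\le1$.** The two fractional levels may share groups, so we first merge them. Apply Lemma B.2 to $1_{U_2}$ with fraction $\beta/\alpha$ and $J=N_1$. Call the result $x'$, and let $R=N(\operatorname{supp}x')\setminus N_1$. By (1),

$$h_1:=|N_0|+\alpha|N_1\setminus N_0|+\alpha|R|\le(1+\pi)h'+2W.$$

Now apply the lemma to $1_{U_1}+x'$ with fraction $\alpha$ and $J=N_0$, obtaining $x''$. Put $x=1_{U_0}+x''$. Then $\sum_ix_i=\sum_iu_i$ and $a^\top x=a^\top u$. Since $\alpha|N_1\cup R|\le h_1$, the support of $x$ meets at most

$$(1+\pi)h_1+2W\le(1+\pi)^2h'+(4+2\pi)W$$

groups. This is at most $h'+3\pi h+6W$, and it equals $h'+4W$ when $\pi=0$.

**Case $\pi>1$.** Apply the lemma to $1_{U_1}$ with fraction $\alpha$ and $J=N_0$. Apply it separately to $1_{U_2}$ with fraction $\beta$ and $J=\emptyset$. Add both results to $1_{U_0}$. The support meets at most

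$$(1+\pi)h'+(1+\pi)h'+4W\le h'+3\pi h+4W$$

groups. ∎

**Computation.** To find the arcs, enumerate the cells and cyclic order of their four endpoints, and solve a linear program of constant size for each choice. Given the schedules, this produces in polynomial time a feasible $S$ with $a(S)\ge a^\top u$ for any $a\ge0$. For a family closed under subsets, such an oracle yields an explicit convex decomposition of a rational $u$ in polynomial time (Carr & Vempala, 2002; Lavi & Swamy, 2011).

## C Proofs of the Converses

### C.1 Technical Lemmas

In this subsection, $D$ is any integer with $D\ge\Delta(h)+1$.

**Lemma C.1.** *Let $T\ne\emptyset$, $0<\alpha\le1$ and $\alpha b_T\le h$. There is a rounding $S$ of $\alpha1_T$ such that, with $B=N(S)$, we always have*

$$|S|\le\lceil\alpha|T|\rceil,\qquad|B|\le\alpha b_T+D.$$

*The numbers $\delta_j=\Pr[j\in B]-\alpha$, for $j\in N(T)$, satisfy:*

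1. *$\delta_j=\Pr[j\in B,\ i\notin S]$ for every $i\in g_j\cap T$, and $\sum_j\delta_j\le D$.*
2. *$\Pr[j\in B,\ j'\notin B]\le\delta_j$ for every edge $jj'$ of $\mathcal H_T$.*
3. *In any subgraph of $\mathcal H_T$ of maximum degree $\kappa$, the expected number of edges cut by $B$ is at most $\kappa\sum_j\delta_j$.*

*Proof.* Apply Definition 2.1 with $k=\lceil\alpha|T|\rceil$ and $h'=\lceil\alpha b_T\rceil$. Part 1 holds because $i\in S$ implies $j\in B$, and $\sum_j\delta_j=\mathbb E|B|-\alpha b_T$. For part 2, take $i\in g_j\cap g_{j'}\cap T$ and note that $j'\notin B$ implies $i\notin S$. Summing over both orientations of each edge gives part 3. ∎

**Lemma C.2.** *Let $b_T>h$ and $d_j=|g_j\cap T|$. There are numbers $\ell_j\ge0$ with $\sum_{j\in N(T)}\ell_j\le Db_T/h$ such that, for any positive integers $t_j$, the set $T$ has an $(h+D)$-schedule with at most*

$$\sum_{j\in N(T)}\Big[t_j+d_j\Big(\frac{\ell_j}{1+\ell_j}\Big)^{t_j}\Big]$$

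*loads.*

*Proof.* Use Lemma C.1 with $\alpha=h/b_T$, and put $\ell_j=\delta_j/\alpha$. Draw independent copies of $S$ and assign each feature to the first copy containing it. Each resulting cluster meets at most $h+D$ groups. Process the clusters one after another, holding all groups of the current cluster in the cache.

Fix $j$ and consider only the copies with $j\in B$. Each misses a given feature of $g_j\cap T$ with probability $\ell_j/(1+\ell_j)$, independently of the other copies. Group $j$ is loaded at most once for each of the first $t_j$ such copies, and at most once more for each of its features missed by all of them. Take expectations. ∎

For a vertex set $A$, an *$A$-separator* is a vertex set whose removal leaves at most $|A|/2$ vertices of $A$ in each component.

**Lemma C.3.** *In the setting of Lemma C.1, let $\emptyset\ne A\subseteq N(T)$ satisfy $\mathbb E\big[|B\cap A|\,\big|\,x\in B\big]\le|A|/4$ for all $x\in A$. Then $\mathcal H_T$ has an $A$-separator of size at most $(2D/\alpha)\ln(e|A|)$.*

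*Proof.* Let $\operatorname{dist}(x,j)$ be the minimum of $\delta_{j_0}+\dots+\delta_{j_{m-1}}$ over walks $x=j_0,\dots,j_m=j$, or infinity if there is none. By Lemma C.1,

$$\Pr[x\in B,\ j\notin B]\le\operatorname{dist}(x,j).$$

Since $\Pr[x\in B]\ge\alpha$, the condition $\operatorname{dist}(x,j)\le\alpha/2$ implies $\Pr[j\in B\mid x\in B]\ge1/2$. So the ball of radius $\alpha/2$ around any $x\in A$ contains at most $|A|/2$ vertices of $A$.

Choose $\tau$ uniformly from $[0,\alpha/2]$ and independently order $A$ at random. Label each vertex $j$ by the first $x\in A$ with $\operatorname{dist}(x,j)\le\tau$, if one exists. Put $j$ in $Z$ if its label $x$ satisfies $\operatorname{dist}(x,j)+\delta_j>\tau$.

If $j\notin Z$ has label $x$, every neighbor of $j$ is within distance $\tau$ of $x$, and so has a label no later than $x$. By symmetry, adjacent vertices outside $Z$ have the same label or are both unlabeled. Every vertex of $A$ is labeled. Each component of $\mathcal H_T-Z$ that meets $A$ therefore lies in one ball, so $Z$ is an $A$-separator.

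Fix $j$ and sort $A$ as $x_1,x_2,\dots$ by distance to $j$. For $j$ to enter $Z$ with label $x_m$, the radius $\tau$ must fall in an interval of length $\delta_j$, and $x_m$ must precede $x_1,\dots,x_{m-1}$ in the random order. This has probability at most $2\delta_j/(\alpha m)$. Summing over $m$ and $j$ gives the stated bound on $\mathbb E|Z|$. ∎

The last lemma is the standard recursive separator construction, stated for schedules.

**Lemma C.4.** *Let $\sigma>0$ be nondecreasing on $[1,\infty)$, with $\sigma(x)/x$ nonincreasing. Suppose every $\mathcal H_T$ has an $N(T)$-separator of size at most $\sigma(b_T)$. Let $m\ge1$ satisfy $\sigma(m)\le m/12$, and put $m_l=(4/3)^lm$ for $l\in\mathbb Z$. Then*

$$1+\pi(W)\le\prod_{l\ge0,\ m_l<b}\Big(1+\frac{\sigma(m_l)}{m_l}\Big)\qquad\text{for}\quad W=\Big\lceil12\sum_{l\le0,\ m_l\ge1}\sigma(m_l)\Big\rceil.$$

*Proof.* Let $Z$ be the separator for $T$. The remaining components can be split into two classes of at most $2b_T/3$ vertices each. The groups of a feature form a clique, so those outside $Z$ lie in one class. This gives a partition $T=T_1\cup T_2$ with $N(T_1)\cap N(T_2)\subseteq Z$. If $|Z|\le b_T/12$, then $b_{T_1},b_{T_2}\le3b_T/4$.

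We first show by induction on $l\le0$ that, when $b_T\le m_l$, a cache of size $12\sum_{l'\le l,\ m_{l'}\ge1}\sigma(m_{l'})$ allows every group to be loaded only once. This is vacuous if $m_l<1$. If $|Z|>b_T/12$, hold all of $N(T)$ in the cache. Otherwise, concatenate the schedules of $T_1$ and $T_2$ and add $Z$ to every cache.

Now suppose $m_l<b_T\le m_{l+1}$ with $l\ge0$. Then $|Z|\le b_T\sigma(m_l)/m_l\le b_T/12$. Hence $b_{T_1},b_{T_2}\le m_l$ and

$$b_{T_1}+b_{T_2}\le\big(1+\sigma(m_l)/m_l\big)b_T.$$

Concatenating their schedules and inducting on $l$ gives the product. ∎

### C.2 Proof of Theorem 2.4

The upper bound follows from Theorem 2.3. For the lower bound, put $D=\Delta(h)+1$ and $\lambda=\ln(eb)$.

**Case $h\le24D\lambda^2$.** Sets with $b_T\le h$ need no reloading. For the others, take $t_j=1+\lfloor(1+\ell_j)\ln\mathcal G\rfloor$ in Lemma C.2. The second term in each bracket is then at most $1$, so

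$$\pi(h+D)\le1+(1+D/h)\ln\mathcal G.$$

Hence $\omega(h)\le(h+D)(2+\ln\mathcal G)=O(D\lambda^2\log(2\mathcal G))$.

**Case $h>24D\lambda^2$.** Every $\mathcal H_T$ has an $N(T)$-separator of size at most $\sigma(b_T)$, where

$$\sigma(x)=2D\lambda\max\{8,x/h\}.$$

Indeed, if $b_T<8D$, remove all vertices. Otherwise take $\alpha=\min\{1/8,h/b_T\}$ in Lemma C.1. Then $|B|\le b_T/4$ always, and Lemma C.3 applies with $A=N(T)$.

Apply Lemma C.4 with $m=8h$. It gives $W=O(D\lambda^2)$. The product has $O(\lambda)$ factors, each equal to $1+2D\lambda/h$. Thus $\pi(W)=O(D\lambda^2/h)$, and $\omega(h)=O(D\lambda^2)$. ∎

### C.3 Proof of Theorem 2.5

If $\sup\pi(W)\to0$, divide the bound of Theorem 2.3 by $h$. Let $h\to\infty$ and then $W\to\infty$.

Conversely, suppose $D=D(h):=1+\sup\Delta(h)=o(h)$. Since $\Delta$ is nondecreasing, $D_1=D(1)+1$ is finite. Features with identical sets of groups can be processed consecutively at no extra cost. We may therefore assume that these sets are distinct within $T$.

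Apply Lemma C.1 with budget $1$ and $\alpha=1/b_T$. Then $|B|\le D_1$. So each feature lies in at most $D_1$ groups, and $|S|\le2^{D_1}$. It follows that $|T|=b_T\,\mathbb E|S|\le2^{D_1}b_T$, and hence

$$\sum_jd_j\le C_1b_T,\qquad C_1=D_12^{D_1}.$$

For $b_T>h$, take $t_j=1+\lfloor\sqrt{d_j\ell_j}\rfloor$ in Lemma C.2. Bernoulli's inequality gives $(\ell/(1+\ell))^t\le\ell/t$. By Cauchy–Schwarz, the number of loads is at most

$$b_T+2\sum_j\sqrt{d_j\ell_j}\le b_T\big(1+2\sqrt{C_1D/h}\big).$$

Thus $\sup\pi(h+D)\le2\sqrt{C_1D/h}\to0$. Since $\pi$ is nonincreasing, the claim follows. ∎

### C.4 Proof of Theorem 2.6

The upper bound is Theorem 2.3. For the lower bound we use two published results.

**Theorem C.5** (see Flum & Grohe, 2006, Chapter 11). *If every vertex set $A$ with $|A|\le2s+1$ has an $A$-separator of size at most $s$, then the graph has treewidth at most $3s$.*

**Theorem C.6** (Groenland et al., 2021, Theorem 1.1). *A graph of treewidth $t-1$ has pathwidth at most $tq+1$ or contains a subdivision of the complete binary tree of height $q+1$.*

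Put $D=\Delta^*+1$.

**Using the feature budget.** Fix $A\subseteq[b]$ and $\alpha\in\{1/8,1/3\}$. First pad the system so that its number of features $d_0$ is divisible by $24$. Then add $2d_0$ private features to each group in $A$. Apply Lemma C.1 to the set $T$ of all features, with $h=b$.

Since $\alpha|T|$ is an integer, $|S|\le\alpha|T|=\mathbb E|S|$. So equality always holds, and

$$2\alpha d_0|A|\le|S|\le d_0+2d_0|B\cap A|.$$

Consequently,

$$Y:=|B\cap A|-\alpha|A|+1>0\quad\text{always},\qquad\mathbb EY=1+\sum_{j\in A}\delta_j\le2D.\tag{2}$$

**The treewidth is small.** Take $\alpha=1/8$. If $|A|\ge128D$, then for every $x\in A$, (2) gives

$$\mathbb E\big[|B\cap A|\,\big|\,x\in B\big]\le|A|/8+16D\le|A|/4.$$

So Lemma C.3 applies. If $|A|<128D$, use $A$ itself as the separator. In both cases, a nonempty $A$ has an $A$-separator of size at most $128D\ln(e|A|)$. Theorem C.5 yields

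$$\operatorname{tw}(\mathcal H)=O(D\log(2D)).\tag{3}$$

**There is no tall binary tree.** Suppose $\mathcal H$ contains a subdivision of the complete binary tree of height $q\ge2$. Let $A$ be its $2^q$ leaves and take $\alpha=1/3$. Let $K$ be the number of its edges cut by $B$. Lemma C.1 gives $\mathbb EK\le3D$, so some outcome has $K+Y\le5D$. Fix this outcome.

Telescope the indicator of $B$ along each path from the root to a leaf, and sum over the leaves. The root contributes $0$ or $2^q$. Each cut edge contributes plus or minus the number of leaves below it. Hence $|B\cap A|$ is a sum of at most $K+1$ signed powers of two. By (2),

$$0\le|B\cap A|-\lfloor2^q/3\rfloor\le Y.$$

So $\lfloor2^q/3\rfloor$ is a sum of at most $5D+1$ signed powers of two.

Add the positive terms first, so that all partial sums are nonnegative. Adding or subtracting a power of two flips one contiguous block of binary digits. It therefore creates at most two new places where consecutive digits differ. The number $\lfloor2^q/3\rfloor=(1010\cdots)_2$ has $q-1$ such places, counting its leading zero. Thus

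$$q\le10D+3.\tag{4}$$

By (4) and Theorem C.6,

$$p\le(\operatorname{tw}(\mathcal H)+1)(10D+3)+2.$$

This is the second lower bound. Combined with (3), it gives $p=O(D^2\log(2D))$, which implies the first.

Finally, every graph is an overlap graph: use one feature for each edge and one private feature for each vertex. The dichotomy follows. ∎

## D Analysis of Common Group Structures

### D.1 Proof of Theorem 3.1

For disjoint groups, fix $u\in\Omega_{k,h'}$ and $a\ge0$. Write $u=\sum_jz_jv_j$, where $z_j=\max_{i\in g_j}u_i$ and $v_j\in[0,1]^d$ is supported on $g_j$. Keeping the $v_j$ fixed, maximize $\sum_jz_j\,a^\top v_j$ subject to

$$z\in[0,1]^b,\qquad\sum_jz_j\le h',\qquad\sum_jz_j\|v_j\|_1\le k.$$

A basic optimum has at most two fractional entries. If it has any, at most $h'-1$ entries equal one. Its support therefore has size at most $h'+1$. Choose the $k$ heaviest features in these groups and apply Lemma A.1.

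For equality, take the groups $\{1\}$ and $\{2,3,4\}$, and the point $u=\frac12\mathbf 1\in\Omega_{2,1}$. A rounding with at most two features always has exactly two. It meets both groups whenever it contains feature $1$.

A family whose members are pairwise nested or disjoint becomes a family of intervals after reordering the features. For intervals, process the features from left to right with $Q_t=N(\{i_t\})$. This shows $\pi(r)=0$, so $\Delta(h)\le4r$. If feature $i$ lies in $r$ groups, then $r^{-1}1_{\{i\}}\in\Omega_{1,1}$, so $\Delta(h)\ge r-1$. ∎

### D.2 Proof of Theorem 3.2

**Lemma D.1.** *Let $b\le2h$. Suppose $\mathcal H$ has a spanning subgraph of maximum degree $\kappa$ in which every vertex set of size between $b/4$ and $3b/4$ cuts at least $\phi$ edges. Then $\Delta(h)+1\ge\min\{b/4,\ \phi/(2\kappa)\}$.*

*Proof.* Apply Lemma C.1 with $T=[d]$, $\alpha=1/2$ and $D=\Delta(h)+1$. If $D\le b/4$, then $|B|\le3b/4$ always, while $\mathbb E|B|\ge b/2$. So $|B|\ge b/4$ with probability at least $1/2$. This gives $\phi/2\le\kappa D$. ∎

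**Forests.** Removing a centroid gives $\sigma=1$. Lemma C.4 with $m=12h$ yields $W=O(\log h)$ and $\pi(W)=O(1/h)$, and Theorem 2.3 gives the upper bound. For the lower bound, apply (4) to the largest complete binary tree with at most $h$ vertices.

**Planar overlaps and image windows.** Planar graphs on $x$ vertices have balanced separators of size $O(\sqrt x)$ (Lipton & Tarjan, 1979). The same holds for intersection graphs of $x$ discs that cover each point a bounded number of times (Miller et al., 1997). This applies to the discs circumscribing the windows. A bounded number of iterations makes the balance $1/2$.

In both cases we may thus take $\sigma(x)=C\sqrt x$ with $C\ge1$, and $m=144C^2h$. Lemma C.4 gives $W=O(\sqrt h)$ and $\pi(W)=O(h^{-1/2})$.

For the lower bound, let $q=\lfloor\sqrt h\rfloor$. Each class contains a system whose overlap graph is spanned by the $q\times q$ grid. Lemma D.1 applies with $\kappa=4$ and $\phi=\Omega(q)$.

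**Groups of size three.** With $Q_t=N(\{i_t\})$, each group is loaded at most three times. So $\pi(2)\le2$ and $\Delta(h)=O(h)$.

For all large $h$, there are cubic graphs on $b=2h$ vertices with edge expansion bounded away from zero (Bollobás, 1988). Use their edges as features and the stars of their vertices as groups. Lemma D.1 applies with $\phi=\Omega(h)$.

For the stronger claim after Table 1, suppose a rounding of $\frac12\mathbf 1$ satisfies $|B|\le(1+\varepsilon)h$ with probability at least $1-\varepsilon$, where $\varepsilon<1/4$. Then

$$\sum_j\delta_j\le3\varepsilon h,\qquad\Pr[b/4\le|B|\le3b/4]\ge\tfrac12-2\varepsilon.$$

Part 3 of Lemma C.1 uses only the marginals, so $(\frac12-2\varepsilon)\phi\le9\varepsilon h$. This fails for a small enough absolute $\varepsilon$.

**At most $r$ groups per feature.** Let $s=\lceil h^{1/r}b^{1-1/r}\rceil$. Sets with $b_T\le s$ need no reloading. Otherwise, split $N(T)$ into at most $2b_T/s$ blocks of size at most $s$. The groups of each feature lie in a union of $r$ blocks. Processing these unions in turn takes at most $rs(2b_T/s)^r$ loads. Hence

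$$h\,\pi(rs)\le r2^rh(b/s)^{r-1}\le r2^rs,$$

and Theorem 2.3 gives the upper bound.

For the lower bound, create one feature for each $r$-subset of the groups, and take $u=(h/b)\mathbf 1\in\Omega_{d,h}$. A rounding in $\Gamma_{d,h+\Delta(h)}$ satisfies

$$\frac hb\binom br=\mathbb E|S|\le\Big(\frac{h+\Delta(h)}b\Big)^r\binom br.$$

Since $h\le b/2$ and $r\ge2$, this gives $\Delta(h)\ge(1-2^{-1/2})\,h^{1/r}b^{1-1/r}$. ∎
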